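\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb, geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RN}{\mathbb R^N}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[Bessel processes and a reverse Hausdorff--Young inequality]{Bessel processes with drift and a sharp reverse Hausdorff--Young inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 33C67; Secondary 60J60, 60E15, 60B20, 44A10, 52A40}
\keywords{Multivariate Bessel functions, Dunkl kernels, Bessel processes with drift, Laplace transform, reverse hypercontractivity, Blaschke--Santal\'o inequality, concentration of measure.}

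\begin{document}

\begin{abstract}
Bessel processes with drift on a Weyl chamber form an exponential family in which a multivariate Bessel function replaces the exponential function. We study the associated Laplace transform $\cL$ for all reduced root systems which span $\RN$ and all multiplicities $k\ge0$. For $0<p<1$, $1/p+1/q=1$, and Weyl group invariant functions $F\ge0$ we prove that $\|\cL F\|_q\ge A_p\|F\|_p$ with a constant of Babenko--Beckner type, and that the Gaussians are the only extremals. Moreover, the quotient of the two sides decreases when $F^p$ evolves under the Bessel semigroup. We obtain the optimal range of reverse hypercontractivity with exponents of opposite signs for Bessel processes starting in $0$; it is larger than Borell's range. The limit $p\to0$ gives a Blaschke--Santal\'o inequality for invariant functions and the Macdonald--Mehta weights, with its equality cases, and a sharp concentration inequality. The proofs rest on a new positivity property of the Dunkl kernel and a Perron--Frobenius argument.
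\end{abstract}

\maketitle

\section{Introduction}

Let $(B_t)_{t\ge0}$ be a Brownian motion on $\mathbb R^n$ with start in $0$. If we add an independent random drift with distribution $\tau$, then the Girsanov density of the new process is the Laplace transform $Z_t=\int e^{\la B_t,\lambda\ra-t\|\lambda\|^2/2}\,d\tau(\lambda)$. Small values of such martingales are controlled by Borell's reverse hypercontractivity \cite{Bo}: for $0<s<t$, $q<p<1$, and $f\ge0$,
\begin{equation}\label{intro-borell}
\bigl\|\E(f(B_t)\,|\,B_s)\bigr\|_q\ge\|f(B_t)\|_p\qquad\text{if}\qquad \frac{1-p}{1-q}\ge\frac st .
\end{equation}
This condition is optimal. However, Nakamura and Tsuji \cite{NT} discovered that for even $f$ the inequality still holds for $p=1-s/t$ and $q=1-t/s$, where $(1-p)/(1-q)$ is only $(s/t)^2$. Their result is equivalent to a sharp lower bound for the Laplace transform, which is the counterpart for $0<p<1$ of the Babenko--Beckner inequality \cite{Be}. For $p\to0$ it becomes the functional Blaschke--Santal\'o inequality of \cite{Ba, AKM}; see also \cite{CFL, CGNT}.

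Voit \cite{V1} has introduced Bessel and Dunkl processes with drift for arbitrary root systems $R\subset\RN$ and multiplicities $k\ge0$. In their Girsanov densities, the Bessel function $J_k$ and the Dunkl kernel $E_k$ take the place of the exponential function. For a discrete set of ``geometric'' multiplicities, the Bessel processes with drift are projections of Brownian motions with drift, so that Gaussian results carry over. A guiding question in \cite{V1, V2} is which of these results survive for the other multiplicities, where no Euclidean space lies behind the process. This question is studied there for limit theorems. We shall answer it for the inequalities above.

To describe the results, assume that $R$ is reduced and spans $\RN$. Let $W$ be its reflection group and $C$ a closed Weyl chamber, and put
$$w_k(x):=\prod_{\alpha\in R_+}|\la\alpha,x\ra|^{2k(\alpha)},\qquad dm_k(x):=c_kw_k(x)\,dx,\qquad n:=N+2\sum_{\alpha\in R_+}k(\alpha),$$
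where $c_k$ is chosen such that $\int e^{-\|x\|^2/2}dm_k=1$. For $W$-invariant $F\ge0$ let
\begin{equation}\label{def-L}
\cL F(\lambda):=\int_{\RN}J_k(x,\lambda)F(x)\,dm_k(x)=\int_{\RN}E_k(x,\lambda)F(x)\,dm_k(x).
\end{equation}
Our main result, Theorem \ref{main}, states that for all $k\ge0$, $0<p<1$, and $q=p/(p-1)<0$,
\begin{equation}\label{intro-main}
\|\cL F\|_{L^q(m_k)}\ge A_p\,\|F\|_{L^p(m_k)}\qquad\text{with}\qquad A_p:=\Bigl(\frac{p^{1/p}}{|q|^{1/q}}\Bigr)^{n/2},
\end{equation}
and that the invariant Gaussians are the only extremals. In fact, the quotient of the two sides decreases when $F^p$ evolves under the Bessel semigroup. It follows that Bessel processes starting in $0$ satisfy the inequality in \eqref{intro-borell} with $p=1-s/t$ and $q=1-t/s$ for \emph{all} functions $f\ge0$ on $C$. For $p\to0$ we obtain
\begin{equation}\label{intro-santalo}
\int_Kw_k(x)\,dx\cdot\int_{K^\circ}w_k(x)\,dx\le\Bigl(\int_{\|x\|\le1}w_k(x)\,dx\Bigr)^2
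\end{equation}
for every $W$-invariant convex body $K$ with polar body $K^\circ$, with equality precisely for ellipsoids. The same limit shows that a Bessel process $(X_t)_{t\ge0}$ without drift and with start in $0$ satisfies
\begin{equation}\label{intro-conc}
P(X_t\in B_1)\cdot P(X_t\in B_2)\le e^{-\operatorname{dist}(B_1,B_2)^2/(2t)}
\end{equation}
for all Borel sets $B_1,B_2\subset C$. This covers the traceless $\beta$-Hermite ensembles for all $\beta>0$.

Let us compare this with known results. For $k=0$ and in the geometric cases, the inequalities follow from their Euclidean versions in \cite{NT, CFL, AKM, F}. For the groups $\mathbb Z_2^N$ and the root systems $B_N$, the limit case \eqref{intro-santalo} also follows from the multiplicative Pr\'ekopa--Leindler inequality as in \cite{Ba, FM}; this argument depends on the coordinate reflections. For general $R$ and $k$, the concavity of $\log w_k$ on $C$ and the methods in \cite{BGL} give Borell's range, and \eqref{intro-conc} with $4t$ instead of $2t$. Other functional inequalities for Dunkl operators can be found in \cite{Ve}. To our knowledge, \eqref{intro-main} is new for all non-geometric multiplicities $k\neq0$.

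We take the idea of a monotone heat flow from \cite{NT}. The derivative along this flow is estimated there by the Brascamp--Lieb and Cram\'er--Rao inequalities on the Euclidean space, which is missing in our setting. Our substitute starts from an observation in \cite{V1}: a Dunkl process with drift $\lambda$ and start in $0$ has the exact mean $t\lambda$. A more general form of this identity shows that the vector field $x\mapsto x$ is an eigenvector of a certain self-adjoint Markov operator on $W$-equivariant vector fields. We prove that this operator preserves a cone which contains this field. Its eigenvalue is therefore the top of the spectrum, and this is exactly the estimate we need. The eigenvector is a Dunkl analogue of the linear posterior means of Diaconis and Ylvisaker \cite{DY}, which were combined with stochastic monotonicity for one-parameter exponential families in \cite{DKS}. For other uses of reflection symmetries in variance estimates see \cite{BC}.

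Both the invariance of $F$ and the positivity of the kernel in \eqref{def-L} are essential for our method. In particular, it does not give the best Hausdorff--Young constant for the Dunkl transform in the range $1<p<2$.

The plan of the paper is as follows. Section 2 collects the facts from Dunkl theory which we need. In Section 3 we prove the positivity property of $E_k$ and interpret it as a monotonicity of Bessel processes in their drift. Section 4 contains the Perron--Frobenius argument. In Section 5 we prove \eqref{intro-main} and the reverse hypercontractivity, and Section 6 treats the limit $p\to0$.

\section{Some facts from Dunkl theory}

For the following background we refer to \cite{H, R1, R2, R3, RV} and to Sections 2--4 of \cite{V1}.

\subsection{Root systems and Dunkl kernels}
Let $R$ be a reduced, not necessarily crystallographic root system which spans $\RN$, normalized by $\|\alpha\|^2=2$. Let $k:R\to[0,\infty[$ be a multiplicity function. These assumptions are in force everywhere except in Remark \ref{nonspanning}.

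Let $\alpha_1,\ldots,\alpha_N$ be the simple roots in $R_+$ and $\omega_1,\ldots,\omega_N$ the dual basis. The closed chamber and its dual cone are
$$C=\{x:\ \la x,\alpha_j\ra\ge0\text{ for all }j\},\qquad C^*=\{x:\ \la x,\omega_j\ra\ge0\text{ for all }j\}.$$
We have $\la\alpha_i,\alpha_j\ra\le0$ for $i\ne j$, and $C\subset C^*$. In particular, $\la x,\omega_j\ra>0$ on the interior $\operatorname{int}C$. Moreover, $\la gx,y\ra\le\la x,y\ra$ for $x,y\in C$ and $g\in W$.

All functions below are Borel measurable, and ``invariant'' means $W$-invariant. A vector field $Y:\RN\to\RN$ is called \emph{equivariant} if $Y(gx)=gY(x)$ for $g\in W$. Examples are the identity $\id$ and the gradients of invariant functions.

On invariant functions, the Dunkl operators $T_\xi$ agree with the directional derivatives $\partial_\xi$. They are antisymmetric w.r.t.~$m_k$, and the Dunkl Laplacian $\Delta_k=\sum_iT_{e_i}^2$ is given by
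\begin{equation}\label{laplace}
\Delta_kf(x)=\Delta f(x)+2\sum_{\alpha\in R_+}k(\alpha)\Bigl(\frac{\partial_\alpha f(x)}{\la\alpha,x\ra}-\frac{f(x)-f(\sigma_\alpha x)}{\la\alpha,x\ra^2}\Bigr),
\end{equation}
where $\sigma_\alpha x=x-\la\alpha,x\ra\alpha$. The Dunkl kernel satisfies $T_\xi E_k(\cdot,\lambda)=\la\xi,\lambda\ra E_k(\cdot,\lambda)$ as well as
$$E_k(x,\lambda)=E_k(\lambda,x)=E_k(gx,g\lambda),\qquad E_k(ax,\lambda)=E_k(x,a\lambda)\qquad(g\in W,\ a\in\mathbb R),$$
and $J_k(x,\lambda)=|W|^{-1}\sum_gE_k(gx,\lambda)$. We also need the following result of R\"osler \cite{R2}; for the fact that $x\in\operatorname{supp}\mu_x$ see \cite{GR} and Theorem 2.2 of \cite{V1}.

\begin{proposition}\label{roesler}
For each $x\in\RN$ there is a probability measure $\mu_x$ on the convex hull of the orbit $Wx$ with $x\in\operatorname{supp}\mu_x$ and
$$E_k(x,\lambda)=\int e^{\la\xi,\lambda\ra}\,d\mu_x(\xi)\qquad(\lambda\in\mathbb C^N).$$
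The intertwining operator $V_kP(x)=\int P\,d\mu_x$ is bijective on the homogeneous polynomials of each degree.
\end{proposition}

In particular, $e^{-\|x\|\|\lambda\|}\le E_k(x,\lambda)\le\max_ge^{\la gx,\lambda\ra}$ for real arguments, and $\log\cL F$ is convex for $F\ge0$.

Let $\mathcal D$ be the group of positive definite matrices which commute with $W$. These matrices act by scalars on the spans of the irreducible components of $R$. Since $E_k$ and $m_k$ are products over these components, each $D\in\mathcal D$ satisfies $E_k(Dx,\lambda)=E_k(x,D\lambda)$ and multiplies $m_k$ by a constant. By a \emph{Gaussian} we mean a function $be^{-\la Dx,x\ra/2}$ with $b>0$ and $D\in\mathcal D$. Its Laplace transform is a multiple of $e^{\la D^{-1}\lambda,\lambda\ra/2}$. In particular,
\begin{equation}\label{gauss}
\cL\bigl(e^{-a\|\cdot\|^2/2}\bigr)(\lambda)=a^{-n/2}e^{\|\lambda\|^2/(2a)}\qquad(a>0).
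\end{equation}

\subsection{Processes with drift}
The Dunkl process without drift has the transition operators
\begin{equation}\label{heat}
P_tf(x)=t^{-n/2}\int_{\RN}e^{-(\|x\|^2+\|y\|^2)/(2t)}E_k(x/t,y)f(y)\,dm_k(y).
\end{equation}
They form a Feller semigroup with generator $\Delta_k/2$, which commutes with $W$ and the $T_\xi$. It is symmetric w.r.t.~$m_k$, strongly continuous on $L^1(m_k)$, and it preserves integrals. Its restriction to invariant functions is the semigroup of the Bessel process on $C$. For $f\ge0$ we have $\cL P_tf(\lambda)=e^{t\|\lambda\|^2/2}\cL f(\lambda)$. If $0<\int f\,dm_k<\infty$, then by \eqref{heat}, $P_tf$ is smooth and bounded from below by a Gaussian.

At time $t$, the Dunkl process with drift $\lambda$ and start in $0$ has the distribution
\begin{equation}\label{drift-law}
t^{-n/2}e^{-t\|\lambda\|^2/2}\,e^{-\|x\|^2/(2t)}E_k(x,\lambda)\,dm_k(x).
\end{equation}
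For the Bessel process $(X_t^\lambda)_{t\ge0}$ with drift $\lambda\in C$ and start in $0$, one replaces $E_k$ by $|W|J_k$ and restricts the measure to $C$. Hence $\E f(X_t^\lambda)=P_tf(t\lambda)$ for invariant $f$.

\section{Monotonicity in the drift}

The Bessel function is the component of the Dunkl kernel which belongs to the trivial representation of $W$. We now study the component which belongs to the reflection representation, i.e., the matrix-valued function
$$M_k(x,\lambda):=\sum_{g\in W}E_k(gx,\lambda)\,g.$$
It satisfies $M_k(x,\lambda)^T=M_k(\lambda,x)$. For invariant $F$ and equivariant $Y$ we have
\begin{equation}\label{unfold}
\int_{\RN}E_k(x,\lambda)Y(x)F(x)\,dm_k(x)=\int_CM_k(x,\lambda)Y(x)F(x)\,dm_k(x)
\end{equation}
whenever the left-hand side converges absolutely.

\begin{theorem}\label{cone}
For all $x,\lambda\in C$, the matrix $M_k(x,\lambda)$ maps $C^*$ into $C^*$ and $C$ into $C$.
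\end{theorem}

The proof uses a maximum principle together with the following observation. Put $R_j:=\{\alpha\in R:\ \la\alpha,\omega_j\ra>0\}\subset R_+$.

\begin{lemma}\label{pairing}
Let $i\ne j$ and $x\in C$ with $\la\alpha_j,x\ra>0$. Then $\la\alpha,x\ra>0$ for all $\alpha\in R_j$, and
$$b_{ij}(x):=\sum_{\alpha\in R_j}k(\alpha)\frac{\la\alpha,\alpha_i\ra\la\alpha,\omega_j\ra}{\la\alpha,x\ra^2}\le0.$$
\end{lemma}

\begin{proof}
The first claim follows from $\la\alpha,x\ra\ge\la\alpha,\omega_j\ra\la\alpha_j,x\ra$. The reflection $\sigma_{\alpha_i}$ fixes $\omega_j$ and thus permutes $R_j$. We pair each $\alpha\in R_j$ with $\la\alpha,\alpha_i\ra>0$ with $\alpha':=\sigma_{\alpha_i}\alpha$. This pair contributes
$$k(\alpha)\la\alpha,\alpha_i\ra\la\alpha,\omega_j\ra\bigl(\la\alpha,x\ra^{-2}-\la\alpha',x\ra^{-2}\bigr),$$
which is nonpositive because $0<\la\alpha',x\ra=\la\alpha,x\ra-\la\alpha,\alpha_i\ra\la\alpha_i,x\ra\le\la\alpha,x\ra$.
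\end{proof}

\begin{proof}[Proof of Theorem \ref{cone}]
Let $Y$ be a smooth, compactly supported, equivariant field with $Y(C)\subset C^*$. We apply $P_t$ componentwise and claim that the equivariant fields $Y_t:=P_tY$ also satisfy $Y_t(C)\subset C^*$.

Fix $v\in\operatorname{int}C$ and $\epsilon>0$, and put
$$Z(t,x):=Y_t(x)+\epsilon(1+t)v,\qquad z_j(t,x):=\la Z(t,x),\omega_j\ra.$$
It suffices to show that all $z_j$ are positive on $[0,\infty[\times C$. They are positive for $t=0$. By the Feller property they are also positive for large $\|x\|$, uniformly on bounded time intervals. Hence, if our assertion fails, there are a first time $t_0>0$, a point $x_0\in C$, and an index $j$ with $z_j(t_0,x_0)=0$. Then $z_i(t_0,\cdot)\ge0$ on $C$ for all $i$, and
\begin{equation}\label{touch}
\partial_tz_j(t_0,x_0)\le0,\qquad Z(t_0,x_0)=\sum_{i\ne j}z_i(t_0,x_0)\,\alpha_i.
\end{equation}
In particular, $\la Z(t_0,x_0),\alpha_j\ra\le0$. If we had $\la\alpha_j,x_0\ra=0$, then equivariance would give $\la Y_{t_0}(x_0),\alpha_j\ra=0$ and thus $\la Z(t_0,x_0),\alpha_j\ra>0$. Therefore $\la\alpha_j,x_0\ra>0$.

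The stabilizer $W_0$ of $x_0$ is thus generated by reflections $\sigma_{\alpha_i}$ with $i\neq j$. It fixes $\omega_j$, and so $z:=z_j(t_0,\cdot)$ is $W_0$-invariant. As $W_0C$ is a neighborhood of $x_0$ in $\RN$, the function $z$ has a local minimum at $x_0$. Hence $\nabla z(x_0)=0$, and the Hessian of $z$ at $x_0$ is positive semidefinite.

We now evaluate \eqref{laplace} for $z$ at $x_0$. By equivariance,
$$z(x)-z(\sigma_\alpha x)=\la\alpha,Y_{t_0}(x)\ra\la\alpha,\omega_j\ra.$$
For $\alpha\in R_+\setminus R_j$ this difference vanishes identically. The corresponding bracket in \eqref{laplace} is then $0$ if $\la\alpha,x_0\ra\ne0$, and $\partial_\alpha^2z(x_0)/2\ge0$ otherwise. For $\alpha\in R_j$ we use $\la\alpha,Y_{t_0}(x_0)\ra\le\la\alpha,Z(t_0,x_0)\ra$. With \eqref{touch} and Lemma \ref{pairing} we get
$$\frac12\Delta_kz(x_0)\ge-\sum_{\alpha\in R_j}k(\alpha)\frac{\la\alpha,Z(t_0,x_0)\ra\la\alpha,\omega_j\ra}{\la\alpha,x_0\ra^2}=-\sum_{i\ne j}z_i(t_0,x_0)\,b_{ij}(x_0)\ge0.$$
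Hence $\partial_tz_j(t_0,x_0)=\frac12\Delta_kz(x_0)+\epsilon\la v,\omega_j\ra>0$. This contradicts \eqref{touch} and proves the claim.

Now let $\xi\in C^*$ and $0\le\chi\in C_c^\infty(\operatorname{int}C)$, and let $Y$ be the equivariant extension of $\chi\cdot\xi$. By \eqref{heat} and \eqref{unfold}, the claim for $t=1$ says that
$$\int_Ce^{-\|x\|^2/2}\chi(x)M_k(x,\lambda)\xi\,dm_k(x)\in C^*\qquad(\lambda\in C).$$
As $\chi$ is arbitrary and $M_k$ is continuous, $M_k(x,\lambda)\xi\in C^*$ for all $x,\lambda\in C$. The statement for the cone $C$ follows by transposition.
\end{proof}

For the processes of \cite{V1}, Theorem \ref{cone} has the following meaning.

\begin{corollary}\label{mono}
Let $\Gamma=C$ or $\Gamma=C^*$, and let $f\in C^1(\RN)$ be invariant with bounded gradient. Assume that $f(x)\le f(y)$ for all $x,y\in C$ with $y-x\in\Gamma$. Then $\E f(X_t^\lambda)\le\E f(X_t^{\lambda'})$ for all $t>0$ and $\lambda,\lambda'\in C$ with $\lambda'-\lambda\in\Gamma$.
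\end{corollary}

\begin{proof}
As $C$ is convex, the assumption means that $\nabla f$ maps $C$ into the dual cone of $\Gamma$. By \eqref{unfold} and Theorem \ref{cone}, $\nabla P_tf=P_t\nabla f$ has the same property.
\end{proof}

\begin{remark}
For $k=0$ and $\Gamma=C^*$, Corollary \ref{mono} follows from the convolution theorem of Eaton and Perlman \cite{EP}. A related result for the coordinatewise order and noncentral Wishart matrices is due to Matsuda \cite{M}. Below we need Theorem \ref{cone} also for fields which are not gradients.
\end{remark}

\section{A correlation inequality for random drifts}

From now on let $0<p<1$ and $q:=p/(p-1)<0$. Then
$$(1-p)(1-q)=1,\qquad p(q-1)=q,\qquad 1/p=1+1/|q|.$$
We call an invariant function $F=e^{-\phi}$ \emph{admissible} if it lies between two Gaussians, and if $\phi\in C^1(\RN)$ with $\|\nabla\phi(x)\|=O(1+\|x\|)$.

\begin{lemma}\label{stein}
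\begin{enumerate}
\item[\rm(1)] If an invariant function $F$ lies between two Gaussians, then $(\cL F)^{q-1}$ is admissible.
\item[\rm(2)] If $F=e^{-\phi}$ is admissible, then for all $\lambda\in\RN$,
$$\int x\,E_k(x,\lambda)F(x)\,dm_k(x)=\nabla\cL F(\lambda),\qquad\int\nabla\phi(x)\,E_k(x,\lambda)F(x)\,dm_k(x)=\lambda\,\cL F(\lambda).$$
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The function $\log\cL F$ is smooth, invariant, and convex. By \eqref{gauss}, it lies between two functions of the form $a\|\lambda\|^2+b$ with $a>0$. The gradient of a convex function of quadratic growth grows at most linearly.

(2) For the first identity we apply $T_\xi$ in the variable $\lambda$ to \eqref{def-L} and use the invariance of $\cL F$. For the second one we use $T_\xi F=-F\partial_\xi\phi$ and the antisymmetry of $T_\xi$. The integration by parts is justified by radial cut-off functions, as $F$ and $\nabla F$ have Gaussian decay.
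\end{proof}

For $F(x)=e^{-\|x\|^2/(2t)}$, both identities in (2) say that the distribution \eqref{drift-law} has the mean $t\lambda$, as in Theorem 5.1 of \cite{V1}.

Now let $F$ be admissible, put $H:=(\cL F)^{q-1}$, and let $(X,\Lambda)$ be a random variable on $\RN\times\RN$ whose distribution is proportional to
\begin{equation}\label{joint}
F(x)H(\lambda)E_k(x,\lambda)\,dm_k(x)\,dm_k(\lambda).
\end{equation}
The total mass of \eqref{joint} is $\int(\cL F)^q\,dm_k<\infty$. For $F(x)=e^{-\|x\|^2/(2t)}$, the variable $X$ is the position at time $t$ of a Dunkl process with the random drift $\Lambda$. The constant in the following inequality depends neither on $F$ nor on $R$ and $k$.

\begin{theorem}\label{correlation}
For every equivariant field $Y$ with $\E\|Y(X)\|^2<\infty$,
$$\E\bigl\|\E(Y(X)\,|\,\Lambda)\bigr\|^2\le(1-p)\,\E\|Y(X)\|^2.$$
Equality holds if and only if $Y$ agrees a.e.~with a linear map.
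\end{theorem}

\begin{proof}
The distributions of $X$ and $\Lambda$ are invariant and equivalent to the Lebesgue measure. Let $\mathcal H_X$ and $\mathcal H_\Lambda$ be the associated Hilbert spaces of square integrable equivariant fields. The conditional expectation $S:\mathcal H_X\to\mathcal H_\Lambda$ and its adjoint are the contractions
$$SY(\lambda)=\frac{\int E_k(x,\lambda)Y(x)F(x)\,dm_k(x)}{\cL F(\lambda)},\qquad S^*Z(x)=\frac{\int E_k(x,\lambda)Z(\lambda)H(\lambda)\,dm_k(\lambda)}{\cL H(x)}.$$
We have to show that $U:=S^*S\le1-p$. By \eqref{unfold} and Theorem \ref{cone}, $U$ preserves the cone
$$\mathcal C:=\{Y\in\mathcal H_X:\ Y(x)\in C^*\text{ for a.e. }x\in C\}.$$

We first check that $\id\in\mathcal H_X$. For small $\delta>0$, Jensen's inequality and \eqref{gauss} give
$$\delta\,\E(\|X\|^2\,|\,\Lambda=\lambda)\le\log\frac{\cL(e^{\delta\|\cdot\|^2}F)(\lambda)}{\cL F(\lambda)}=O(1+\|\lambda\|^2),$$
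and $\Lambda$ has Gaussian tails. Now write $H=e^{-\psi}$ with $\psi=(1-q)\log\cL F$. The first identity of Lemma \ref{stein}(2) for $F$ gives $S\,\id=(1-p)\nabla\psi$, and the second one for $H$ gives $S^*\nabla\psi=\id$. Thus
\begin{equation}\label{eigen}
U\,\id=(1-p)\,\id.
\end{equation}

Let $Y$ be a bounded equivariant field whose restriction to $C$ vanishes outside a compact subset of $\operatorname{int}C$. Such fields are dense in $\mathcal H_X$. As $\la x,\omega_j\ra>0$ on $\operatorname{int}C$, we have $b\,\id\pm Y\in\mathcal C$ for some $b>0$. Applying $U^l$, we obtain
$$|\la U^lY(x),\omega_j\ra|\le b(1-p)^l\la x,\omega_j\ra\qquad\text{for a.e. }x\in C\text{ and all }j,\,l.$$
Hence $\|U^lY\|_{\mathcal H_X}\le b'(1-p)^l$ with $b'$ independent of $l$. If $Y$ has norm $1$, then the spectral theorem and Jensen's inequality yield
$$\la UY,Y\ra_{\mathcal H_X}^l\le\la U^lY,Y\ra_{\mathcal H_X}\le b'(1-p)^l.$$
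The inequality of the theorem follows for $l\to\infty$.

Equality holds precisely if $UY=(1-p)Y$. By \eqref{eigen}, this is true for linear $Y$. Conversely, let $UY=(1-p)Y$. Write $Y=\sum_jy_j\alpha_j$ on $\operatorname{int}C$, and let $\tilde Y$ be the equivariant extension of $\sum_j|y_j|\alpha_j$. From $U(\tilde Y\pm Y)\in\mathcal C$ we get $U\tilde Y-(1-p)\tilde Y\in\mathcal C$. By \eqref{eigen}, this field is orthogonal to $\id$. As $\la\alpha_j,x\ra>0$ on $\operatorname{int}C$, it must vanish. So $\tilde Y$ is an eigenvector as well.

Every field in the range of $S^*$ is real-analytic on $\RN$, because $\mathcal H_\Lambda\subset L^2(H\,dm_k)$ and $H$ has Gaussian decay. Therefore both $y_j$ and $|y_j|$ are real-analytic on the connected set $\operatorname{int}C$, and so $y_j$ does not change its sign there. The same applies to the eigenvectors $Y-a\,\id$ for all $a\in\mathbb R$. This forces $y_j(x)/\la x,\omega_j\ra$ to be constant on $\operatorname{int}C$. Hence $Y$ is linear on $\operatorname{int}C$, and by analyticity on $\RN$.
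\end{proof}

\section{The reverse Hausdorff--Young inequality}

For $r\ne0$ we write $\|F\|_r=(\int F^r\,dm_k)^{1/r}$, with the usual conventions for the values $0$ and $\infty$. For invariant $f\ge0$ put
$$f^\#:=\bigl(\cL(f^{1/p})\bigr)^q,\qquad Q_p(f):=\int_{\RN}f^\#\,dm_k.$$
The functional $Q_p$ is decreasing in $f$ and homogeneous of degree $q/p$. It does not change if $f$ is replaced by a function $bf(D\,\cdot)$ with $D\in\mathcal D$ and the same integral as $f$. Together with \eqref{gauss}, this shows that
\begin{equation}\label{Q-gauss}
Q_p(f)=A_p^q\,\|f\|_1^{q/p}\qquad\text{for all Gaussians }f,
\end{equation}
with $A_p$ as in \eqref{intro-main}.

\begin{theorem}\label{main}
Let $R$ be a reduced root system which spans $\RN$, let $k\ge0$, and let $0<p<1$ and $q=p/(p-1)$.
\begin{enumerate}
\item[\rm(1)] For each invariant $f\ge0$ with $0<\|f\|_1<\infty$, the function $t\mapsto Q_p(P_tf)$ is nondecreasing on $[0,\infty[$.
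\item[\rm(2)] For each invariant $F\ge0$,
\begin{equation}\label{rhy}
\|\cL F\|_q\ge A_p\|F\|_p.
\end{equation}
\item[\rm(3)] If $0<\|F\|_p<\infty$, then equality holds in \eqref{rhy} if and only if $F$ agrees a.e.~with a Gaussian.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of parts (1) and (2)]
Assume first that $f$ is bounded with support in $\{\|y\|\le r\}$ and $\|f\|_1=1$. Put $F_t=e^{-\phi_t}:=(P_tf)^{1/p}$ for $t>0$. By \eqref{heat} and Proposition \ref{roesler},
$$P_tf(x)=t^{-n/2}e^{-\|x\|^2/(2t)}\iint e^{\la x,\xi\ra/t}\,e^{-\|y\|^2/(2t)}f(y)\,d\mu_y(\xi)\,dm_k(y),$$
where $\|\xi\|\le r$. Hence $\phi_t(x)-\|x\|^2/(2pt)$ has a bounded gradient and a bounded Hessian, and $\partial_t\phi_t(x)=O(1+\|x\|^2)$, all locally uniformly in $t>0$. In particular, $F_t$ is admissible. Moreover, given $t_0>0$ and $\delta\in]0,1[$, there is a constant $b$ such that for $t$ near $t_0$,
$$F_t(x)\ge b^{-1}\exp\Bigl(-\frac{\|x\|^2}{2pt_0(1-\delta)}\Bigr),\qquad F_t(x)+|\partial_tF_t(x)|\le b\exp\Bigl(-\frac{\|x\|^2}{2pt_0(1+\delta)}\Bigr).$$
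By \eqref{gauss}, $(\cL F_t)^{q-1}\cL|\partial_tF_t|$ is then bounded by a multiple of $\exp\bigl(pt_0(q+\delta(2-q))\|\lambda\|^2/2\bigr)$. This is integrable for small $\delta$, so that we may differentiate $Q_p(P_tf)$ under the integral signs.

On invariant functions, $\Delta_k$ obeys the usual chain rule. The heat equation for $F_t^p$ thus reads
$$2\,\partial_tF_t=\Delta_kF_t-(1-p)\|\nabla\phi_t\|^2F_t.$$
Let $(X,\Lambda)$ be associated with $F_t$ by \eqref{joint}. As $\cL(\Delta_kF_t)(\lambda)=\|\lambda\|^2\cL F_t(\lambda)$, we obtain
\begin{equation}\label{derivative}
\frac{d}{dt}\log Q_p(P_tf)=\frac{|q|}{2}\Bigl((1-p)\,\E\|\nabla\phi_t(X)\|^2-\E\|\Lambda\|^2\Bigr).
\end{equation}
By Lemma \ref{stein}(2), $\E(\nabla\phi_t(X)\,|\,\Lambda)=\Lambda$. Theorem \ref{correlation} with $Y=\nabla\phi_t$ now shows that \eqref{derivative} is nonnegative.

To include $t=0$, we use Jensen's inequality $(P_tf)^{1/p}\le P_t(f^{1/p})$. It gives
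$$Q_p(P_tf)\ge\int e^{qt\|\lambda\|^2/2}f^\#(\lambda)\,dm_k(\lambda),$$
and the right-hand side tends to $Q_p(f)$ for $t\downarrow0$. This proves (1) for our $f$.

For large times we put $t=\epsilon^{-2}$ and rescale:
\begin{equation}\label{rescale}
\epsilon^{-n}P_{\epsilon^{-2}}f(x/\epsilon)=e^{-\|x\|^2/2}u_f(\epsilon,x),\qquad u_f(\epsilon,x):=\int E_k(\epsilon x,y)\,e^{-\epsilon^2\|y\|^2/2}f(y)\,dm_k(y).
\end{equation}
We have $u_f(\epsilon,x)\ge\exp\bigl(-\epsilon r(1+\|x\|^2)/2-\epsilon^2r^2/2\bigr)$. The rescaled function is thus bounded from below by a Gaussian whose integral tends to $1$ for $\epsilon\to0$. By \eqref{Q-gauss}, $Q_p(f)\le\lim_{t\to\infty}Q_p(P_tf)\le A_p^q$. As $q<0$, this is \eqref{rhy} for $F=f^{1/p}$.

In the general case, choose nonzero, bounded, compactly supported, invariant functions $f_l\uparrow f$. Then $Q_p(f)\le Q_p(f_l)\le A_p^q\|f_l\|_1^{q/p}$, which yields (2). Furthermore, $Q_p(f)\le Q_p(f_l)\le Q_p(P_tf_l)$, and the last term tends to $Q_p(P_tf)$ by dominated convergence, because $Q_p(P_tf_1)<\infty$. With the semigroup property this yields (1).
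\end{proof}

\begin{proof}[Proof of part (3)]
Gaussians give equality by \eqref{Q-gauss}. Let us call an invariant $f\ge0$ extremal if $0<\|f\|_1<\infty$ and if $F=f^{1/p}$ gives equality in \eqref{rhy}. By (1) and (2), all $P_tf$ are then extremal.

Let $f$ be extremal and $H:=(\cL F)^{q-1}=(f^\#)^{1/p}$. By Fubini's theorem and (2),
$$\int F\,\cL H\,dm_k=\int H\,\cL F\,dm_k=\|H\|_p\|\cL F\|_q=A_p\|H\|_p\|F\|_p\le\|F\|_p\|\cL H\|_q.$$
The reverse H\"older inequality says that the first term is at least as large as the last one. So equality holds in both estimates, i.e.,
\begin{equation}\label{EL}
f^\#\text{ is extremal,\qquad and\qquad}F=b\,(\cL H)^{q-1}\quad\text{a.e.~for some }b>0.
\end{equation}

Assume in addition that $f$ lies between two Gaussians. By Lemma \ref{stein}(1) and \eqref{EL}, $H$ and $F=e^{-\phi}$ are then admissible, after a change of $F$ on a null set. Lemma \ref{stein}(2) gives $S\nabla\phi=\id$ and $S^*\id=\nabla\log\cL H=(1-p)\nabla\phi$. So $\nabla\phi$ is an equality case in Theorem \ref{correlation}. It is therefore linear, and $f$ is a Gaussian.

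Finally, let $f$ be an arbitrary extremal and $s,t>0$. As $P_tf$ has a Gaussian lower bound, the extremal $h:=(P_tf)^\#$ has a Gaussian upper bound. The extremal $P_sh$ has both bounds and is therefore a Gaussian. A nonzero $L^1(m_k)$-limit of Gaussians is a Gaussian, since tightness and uniform integrability keep the eigenvalues of the matrices $D$ away from $0$ and $\infty$. For $s\to0$ we thus see that $h$ is a Gaussian. By \eqref{EL}, the same holds for $P_tf$, and for $t\to0$ also for $f$.
\end{proof}

We now translate Theorem \ref{main} into the language of Bessel processes. In the next statement, the norms refer to the underlying probability measure.

\begin{corollary}\label{hyper}
Let $(X_t)_{t\ge0}$ be a Bessel process on $C$ without drift and with start in $0$. Let $0<s<t$ and $q'<0<p'<1$. Then
$$\bigl\|\E(f(X_t)\,|\,X_s)\bigr\|_{q'}\ge\|f(X_t)\|_{p'}\qquad\text{for all }f:C\to[0,\infty[$$
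if and only if $p'\le1-s/t$ and $q'\ge1-t/s$.
\end{corollary}

\begin{proof}
Put $p=1-s/t$ and $q=1-t/s$. By scaling we may assume that $t-s=1$, so that $t=1/p$ and $s=1/|q|$. We extend $f$ to an invariant function and put $F(x):=f(x)e^{-\|x\|^2/2}$. Then $P_1f(x)=e^{-\|x\|^2/2}\cL F(x)$, and hence
$$\|f(X_t)\|_p=p^{n/(2p)}\|F\|_{L^p(m_k)},\qquad\|P_1f(X_s)\|_q=|q|^{n/(2q)}\|\cL F\|_{L^q(m_k)}.$$
So the case $(p',q')=(p,q)$ is just \eqref{rhy}. The other cases with $p'\le p$ and $q'\ge q$ follow, as the norms increase with the exponent.

If $p'>p$, then for $f(x)=e^{a\|x\|^2/2}$ with $a=p/p'<1$ the right-hand side of the asserted inequality is infinite, while the left-hand side is finite. If $q'<q$, take $f(x)=e^{-a\|x\|^2/2}$ with $a$ so large that $|q'|a/(1+a)\ge|q|$. Then the left-hand side vanishes.
\end{proof}

In particular, let $Z_t=\int_CJ_k(X_t,\lambda)e^{-t\|\lambda\|^2/2}d\tau(\lambda)$ be the Girsanov density of a Bessel process whose drift has an arbitrary distribution $\tau$; see Section 4 of \cite{V1}. Then
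$$\|Z_s\|_{1-t/s}\ge\|Z_t\|_{1-s/t}\qquad(0<s<t).$$

\begin{remark}\label{nonspanning}
Assume that $R$ does not span $\RN$, as for the Dyson Brownian motions with $R=A_{N-1}\subset\RN$. Write $\RN=V_0\oplus V_1$ with $V_1=\operatorname{span}R$ and $V_0=V_1^\perp$. Then \eqref{rhy} fails for Gaussians which are translated along $V_0$. However, it remains true for invariant $F\ge0$ if $F^p\,dm_k$ is a finite measure whose marginal on $V_0$ has the mean $0$.

To see this, we use the following result of \cite{CFL} for the usual Laplace transform on $V_0$: for $H_0\ge0$ with $0<\|H_0\|_p<\infty$, the supremum of $\|e^{\la z,\cdot\ra}\cL H_0\|_q/\|H_0\|_p$ over $z\in V_0$ is at least the Gaussian constant $A_p^{(0)}$ of $V_0$. For a bounded, compactly supported, invariant $H\ge0$ put $H_0(x_0):=\|H(x_0,\cdot)\|_p$, and define $F_0$ in the same way. Let $A_p^{(1)}$ be the constant of $V_1$. Theorem \ref{main} on $V_1$ and the reverse H\"older inequality give
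$$\int F\,\cL H\,dm_k\ge A_p^{(1)}\int_{V_0}F_0\,\cL H_0\,dm_0\ge A_p^{(1)}\|e^{-\la z,\cdot\ra}F_0\|_p\,\|e^{\la z,\cdot\ra}\cL H_0\|_q\qquad(z\in V_0).$$
By Jensen's inequality, $\|e^{-\la z,\cdot\ra}F_0\|_p\ge\|F\|_p$. Hence $\int F\,\cL H\,dm_k\ge A_p\|F\|_p\|H\|_p$. It remains to take $H=(\cL F)^{q-1}\mathbf 1_{\{\|\lambda\|\le r\}}$ and $r\to\infty$.
\end{remark}

\section{The Blaschke--Santal\'o inequality and concentration}

For an invariant function $f=e^{-\phi}$ with $\phi:\RN\to]-\infty,\infty]$ and $0<\|f\|_1<\infty$, consider the Legendre transform $\phi^*(y):=\sup_x(\la x,y\ra-\phi(x))$ and the volume product
$$\Pi(f):=\int e^{-\phi}\,dm_k\cdot\int e^{-\phi^*}\,dm_k.$$
It does not change if $f$ is replaced by $bf(D\,\cdot)$ with $b>0$ and $D\in\mathcal D$. In particular, $\Pi(f)=1$ for all Gaussians.

\begin{theorem}\label{santalo}
Let $R$ be a reduced root system which spans $\RN$, and let $k\ge0$. For each invariant $f\ge0$ with $0<\|f\|_1<\infty$ and all $t>0$,
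$$\Pi(f)\le\Pi(P_tf)\le1.$$
If $\Pi(f)=1$, then $f$ agrees a.e.~with a Gaussian.
\end{theorem}

\begin{proof}[Proof of the inequalities]
We may assume that $\|f\|_1=1$. By Proposition \ref{roesler} and the invariance of $\phi$, we have $E_k(x,y/|q|)\le e^{(\phi(x)+\phi^*(y))/|q|}$. As $1/p=1+1/|q|$, this gives $\cL(f^{1/p})(y/|q|)\le e^{\phi^*(y)/|q|}$, i.e., $e^{-\phi^*(y)}\le f^\#(y/|q|)$. Hence, by Theorem \ref{main},
\begin{equation}\label{chain}
\Pi(f)\le|q|^nQ_p(f)\le|q|^nQ_p(P_tf)\le|q|^nA_p^q=\Bigl(\frac{p^q}{1-p}\Bigr)^{n/2}.
\end{equation}
For $p\to0$ we obtain $\Pi(f)\le1$. This applies to $P_tf$ as well.

Now write $P_tf=e^{-\psi}$. As $x\in\operatorname{supp}\mu_x$, we have $\liminf_{p\to0}|q|\log E_k(x,y/|q|)\ge\la x,y\ra$. For each ball $B$, Jensen's inequality on $B$ and Fatou's lemma therefore give
$$\liminf_{p\to0}|q|\log\cL(e^{-\psi/p})(y/|q|)\ge\frac1{m_k(B)}\int_B\bigl(\la x,y\ra-\psi(x)\bigr)\,dm_k(x).$$
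As $\psi$ is continuous, it follows that $\limsup_{p\to0}(P_tf)^\#(y/|q|)\le e^{-\psi^*(y)}$. Moreover, a lower bound $P_tf(x)\ge be^{-a\|x\|^2/2}$ and \eqref{gauss} imply
$$(P_tf)^\#(y/|q|)\le b^{q-1}(a/p)^{n|q|/2}e^{-(1-p)\|y\|^2/(2a)},$$
which is dominated by a fixed Gaussian for $p\le1/2$. Hence $\limsup_{p\to0}|q|^nQ_p(P_tf)\le\Pi(P_tf)$, and \eqref{chain} yields $\Pi(f)\le\Pi(P_tf)$.
\end{proof}

For the equality case we need the associated Euler--Lagrange equation.

\begin{lemma}\label{MA}
Let $\psi$ be smooth, convex, and invariant with $\|e^{-\psi}\|_1=\Pi(e^{-\psi})=1$. Assume that the Hessian $\nabla^2\psi$ is positive definite on the open unit ball $B$. Then, at all points $x\in B$ outside the reflection hyperplanes,
$$\mathcal M(\psi)(x):=2\psi(x)-\la x,\nabla\psi(x)\ra+\log\det\nabla^2\psi(x)+\log\frac{w_k(\nabla\psi(x))}{w_k(x)}=0.$$
\end{lemma}

\begin{proof}
Let $\zeta\in C_c^\infty(B)$ be invariant. Then $s\mapsto\Pi(e^{-\psi-s\zeta})$ is maximal at $s=0$, and $(\psi+s\zeta)^*$ differs from $\psi^*$ by at most $|s|\|\zeta\|_\infty$. Almost every $y$ with $\psi^*(y)<\infty$ is an interior point of $\{\psi^*<\infty\}$ at which $\psi^*$ is differentiable. For such $y$, the function $\la x,y\ra-\psi(x)$ tends to $-\infty$ for $\|x\|\to\infty$ and has the unique maximizer $\nabla\psi^*(y)$. Hence the derivative of $(\psi+s\zeta)^*(y)$ at $s=0$ is $-\zeta(\nabla\psi^*(y))$. By dominated convergence and the substitution $y=\nabla\psi(x)$,
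$$\int_B\zeta\,e^{-\psi}w_k\,dx=\int\zeta(\nabla\psi^*)\,e^{-\psi^*}w_k\,dy=\int_B\zeta\,e^{\psi-\la x,\nabla\psi\ra}\,w_k(\nabla\psi)\det\nabla^2\psi\,dx.$$
The two densities on $B$ are invariant and continuous, and so they agree.
\end{proof}

\begin{proof}[Proof of the equality case in Theorem \ref{santalo}]
Let $f=e^{-\phi}$ with $\|f\|_1=\Pi(f)=1$. The inequality for $e^{-\phi^*}$ gives $\|e^{-\phi^{**}}\|_1\le1$. As $\phi^{**}\le\phi$, we conclude that $\phi$ agrees a.e.~with the convex function $\phi^{**}$.

The set $\{\phi^*<\infty\}$ is convex and invariant, and it has an interior point. The barycenter of the orbit of this point is $0$, because $R$ spans $\RN$. So $\phi^*$ is bounded near $0$, and $f(x)\le be^{-a\|x\|}$ with some $a,b>0$.

The invariant polynomials of degree at most $2$ are spanned by $1$ and the squared norms on the irreducible components. After a substitution with some $D\in\mathcal D$ and a renormalization, we may thus assume that $f$ and $f_0(x):=e^{-\|x\|^2/2}$ have the same moments w.r.t.~$m_k$ up to the order $2$. Suppose that $f$ does not agree a.e.~with $f_0$. By the exponential decay, there is then a smallest order $j\ge3$ at which the moments differ.

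The functions $u_f$ and $u_{f_0}$ from \eqref{rescale} are smooth in $(\epsilon,x)$ for $\|x\|<2$ and $\epsilon$ near $0$, and they equal $1$ for $\epsilon=0$. The coefficient of $\epsilon^l$ in $E_k(\epsilon x,y)e^{-\epsilon^2\|y\|^2/2}$ is a polynomial which is homogeneous of degree $l$ in $y$. It has degree $l$ in $x$, with the leading part $V_k(\la\cdot,y\ra^l)(x)/l!$. Therefore
$$u_f(\epsilon,\cdot)-u_{f_0}(\epsilon,\cdot)=\epsilon^jP+O(\epsilon^{j+1})\qquad\text{in }C^2(\overline B),$$
where $P$ is an invariant polynomial of degree at most $j$. Its homogeneous part of degree $j$ is
$$P_j=\frac1{j!}\,V_k\Bigl(\int\la\cdot,y\ra^j(f-f_0)(y)\,dm_k(y)\Bigr),$$
and $P_j\ne0$ because $V_k$ is injective.

For $\epsilon>0$ put $\psi_\epsilon(x):=\|x\|^2/2-\log u_f(\epsilon,x)$, and define $\psi^0_\epsilon$ in the same way with $f_0$. By \eqref{rescale} and the monotonicity of $\Pi$, the functions $e^{-\psi_\epsilon}$ and $e^{-\psi_\epsilon^0}$ have the integral $1$ and the volume product $1$. By the first step of this proof, $\psi_\epsilon$ and $\psi_\epsilon^0$ are convex. Both tend to $\|x\|^2/2$ in $C^2(\overline B)$, so that Lemma \ref{MA} applies for small $\epsilon$. By \eqref{laplace}, the linearization of $\mathcal M$ at $\|x\|^2/2$ acts on invariant functions as $2-\la x,\nabla\ra+\Delta_k$. Hence, outside the reflection hyperplanes,
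$$0=\lim_{\epsilon\to0}\epsilon^{-j}\bigl(\mathcal M(\psi^0_\epsilon)-\mathcal M(\psi_\epsilon)\bigr)=2P-\la x,\nabla P\ra+\Delta_kP\qquad\text{on }B.$$
The terms of degree $j$ give $(2-j)P_j=0$, which is a contradiction.
\end{proof}

\begin{corollary}\label{bodies}
Inequality \eqref{intro-santalo} holds for every invariant convex body $K\subset\RN$, with equality if and only if $K$ is an ellipsoid.
\end{corollary}

\begin{proof}
Apply Theorem \ref{santalo} to $\phi=\|\cdot\|_K^2/2$, where $\|\cdot\|_K$ is the gauge of $K$. Then $\phi^*=\|\cdot\|_{K^\circ}^2/2$, and by homogeneity $\int e^{-\phi}dm_k=m_k(K)/m_k(\{\|x\|\le1\})$.
\end{proof}

We next turn to the distribution $\rho_t$ at time $t>0$ of the Bessel process on $C$ without drift and with start in $0$. Let $W_2$ be the quadratic Wasserstein distance and $\operatorname{Ent}(\cdot\,|\,\cdot)$ the relative entropy. For the Gaussian measure, the following inequality is due to Fathi \cite{F}, under the condition that one of the two measures is centered. On the chamber no such condition is needed.

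\begin{corollary}\label{transport}
For all probability measures $\nu_1,\nu_2$ on $C$,
$$W_2(\nu_1,\nu_2)^2\le2t\,\bigl(\operatorname{Ent}(\nu_1|\rho_t)+\operatorname{Ent}(\nu_2|\rho_t)\bigr).$$
In particular, \eqref{intro-conc} holds for all Borel sets $B_1,B_2\subset C$. In both inequalities, the constant $2t$ is optimal for every $R$ and $k$.
\end{corollary}

\begin{proof}
By scaling let $t=1$. Let $u,v$ be bounded continuous functions on $C$ with $u(x)+v(y)\le\|x-y\|^2/2$. As $\la gx,y\ra\le\la x,y\ra$ for $x,y\in C$, their invariant extensions satisfy the same inequality on $\RN$. For $\phi(x)=\|x\|^2/2-u(x)$ this means that $\phi^*(y)\le\|y\|^2/2-v(y)$. Theorem \ref{santalo} thus gives $\int e^ud\rho_1\cdot\int e^vd\rho_1\le1$. With the entropy inequality $\int u\,d\nu\le\operatorname{Ent}(\nu|\rho_1)+\log\int e^ud\rho_1$ we get
$$\int u\,d\nu_1+\int v\,d\nu_2\le\operatorname{Ent}(\nu_1|\rho_1)+\operatorname{Ent}(\nu_2|\rho_1),$$
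and the first claim follows from the Kantorovich duality. For $\nu_i=\rho_1(\,\cdot\,|B_i)$ we obtain \eqref{intro-conc}. Finally, the subsets $B_1=\{\|x\|\le1\}$ and $B_2=\{\|x\|\ge r\}$ of $C$ have the distance $r-1$, while $\log\rho_1(B_2)\sim-r^2/2$ for $r\to\infty$. So the constant cannot be improved.
\end{proof}

\begin{example}
We finally look at the freezing limit. Let $x,y\in\operatorname{int}C$, and let $K$ be the convex hull of $Wx$. Then $y/\la x,y\ra\in K^\circ$. We apply \eqref{intro-santalo} with the multiplicity $\beta k$, take $\beta$-th roots, and let $\beta\to\infty$. This yields
$$w_k(x)\,w_k(y)\le\Bigl(\max_{\|z\|=1}w_k(z)\Bigr)^2\la x,y\ra^{n-N}\qquad(x,y\in C).$$
For $A_{N-1}$ on the hyperplane $\sum_ix_i=0$, it is classical that the maximum is attained at the normalized vector $z$ of the zeros of the $N$-th Hermite polynomial; see Section 6.7 of \cite{S}. Thus all decreasingly ordered $x,y\in\RN$ with coordinate sums $0$ satisfy
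$$\prod_{i<j}(x_i-x_j)(y_i-y_j)\le\prod_{i<j}(z_i-z_j)^2\cdot\la x,y\ra^{N(N-1)/2}.$$
The classical result gives this bound with $\|x\|\|y\|$ in place of $\la x,y\ra$.
\end{example}

\end{document}
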